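\documentclass[12pt, draftcls, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}

\title{\LARGE Constant-Gain Observers for Arbitrary One-Sided Lipschitz Constants: Necessary and Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The one-sided Lipschitz condition was brought into observer design so that stiff nonlinearities could be handled without a bound on their slopes. This paper determines when that can be done for arbitrarily large one-sided Lipschitz constants. We consider plants whose nonlinearity acts along a known subspace and whose unbounded slopes lie in a known cone of dissipative matrices. For every value of the constant, a single Luenberger gain gives a global exponential observer for the whole class if and only if two conditions hold: the linear part is minimum phase from that subspace to the output, and the cone generates no lossless oscillation hidden from the output. Otherwise, for a large enough constant, some plant in the class has no observer of any structure that tolerates square-integrable disturbances. Under the plain one-sided Lipschitz condition, the second requirement says that the subspace is a line or the matching condition holds. For finite sums of scalar monotone terms and radial power laws it is automatic. Explicit gains are given for triangular systems whose last nonlinearity is one-sided Lipschitz and whose other nonlinearities are Lipschitz. These observers exist in cases where no gain admits a quadratic Lyapunov function.
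\end{abstract}

\section{Introduction}

\PARstart{O}{bservers} that combine a copy of a nonlinear plant with a constant output injection go back to Thau \cite{Thau}, and most of their theory assumes a Lipschitz nonlinearity \cite{Rajamani}. In general only small Lipschitz constants can be accommodated. The important exceptions are structural. High gain handles \emph{every} Lipschitz constant in a triangular system \cite{GHO}, and also when the path from the nonlinearity to the output is minimum phase \cite{DS,SS}. The gain grows with the Lipschitz constant, however, so these results say nothing global about cubic damping or dry friction.

Numerical analysts treat such stiff terms through the one-sided Lipschitz condition \cite{HW}, which does not charge for dissipation. Hu \cite{Hu} used it for observer analysis, and Abbaszadeh and Marquez \cite{AM} posed the design problem. They identified the main difficulty: the condition bounds an unweighted inner product, whereas a Lyapunov derivative contains a weighted one. To connect the two they added a hypothesis called quadratic inner-boundedness, which later designs adopted (see, e.g., \cite{Zhang}). Nugroho \emph{et al.} \cite{Nugroho} showed that this hypothesis implies Lipschitz continuity. Designs that use it therefore remain inside the Lipschitz class.

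The closest results that do allow unbounded slopes are the circle criterion and passivity observers of Arcak and Kokotovi\'c \cite{AK}, Fan and Arcak \cite{FA}, and Brogliato and Heemels \cite{BH}. They rest on quadratic Lyapunov functions and inherit the relative degree restrictions of positive realness. Other methods avoid those restrictions at a different price. They assume H\"older bounds or bounded trajectories \cite{BPA}, adapt the gain under growth or output-to-state stability assumptions \cite{APA,AP}, or reconstruct the nonlinear term by sliding modes on a known compact set \cite{Annabi}.

Our goal is to decide when the ordinary constant-gain observer can handle \emph{every one-sided Lipschitz constant}, with a gain, a convergence rate and a noise bound that do not depend on stiffness. We obtain three results.
\begin{itemize}
\item[i)] \emph{An exact criterion.} For a nonlinearity acting along a known subspace, with its stiff slopes in any prescribed cone of dissipative matrices, this is possible if and only if the linear part is minimum phase and there is no \emph{hidden cycle}, a notion introduced in Section IV (Theorem 1). The converse applies to all observers that tolerate square-integrable disturbances.
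\item[ii)] \emph{Rank tests.} If only the one-sided Lipschitz inequality and the subspace are known, there is no hidden cycle exactly when the subspace is a line or the matching condition holds. For the remaining minimum phase plants we find the exact admissible range of the constant (Theorem 2). Finite sums of scalar monotone terms and radial power laws never produce a hidden cycle (Theorem 3).
\item[iii)] \emph{A one-sided high-gain theorem.} In the triangular form of \cite{GHO}, the last nonlinearity need only be one-sided Lipschitz. The gain is explicit in every dimension (Theorem 4).
\end{itemize}
In the unmatched case, quadratic Lyapunov functions cannot handle large constants at all (Proposition 1). We use instead an inequality along trajectories: without a hidden cycle, a definite fraction of the error must be either measured directly or carried at low frequencies.

Section II states the problem. Section III describes the observer and the limitation of quadratic designs. Section IV contains the main results and the design procedure, and Section V gives examples.

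\section{Mathematical Preliminaries and Problem Statement}

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|$ for the norm of $L^2(0,T)$. Also $b^+=\max(b,0)$. The plant is
\begin{equation}\label{plant}
\dot x=Ax+\Phi(x,u)+d,\qquad y=Cx+\nu,\qquad x\in\R^n .
\end{equation}
The function $\Phi$ is known and continuous. The input $u$ is known and piecewise continuous, and it need not be bounded. The disturbances $d$ and $\nu$ are unknown and locally square integrable.

For two states $x,x'$ and a common input, put $e=x-x'$ and $\Delta\Phi=\Phi(x,u)-\Phi(x',u)$. We fix a nonzero subspace $\cG\subseteq\R^n$ containing all increments $\Delta\Phi$. Let $\Pi$ be the orthogonal projection onto $\cG$, and let $\Pi^\perp=I-\Pi$.

\textbf{Definition 1.} For $\rho\ge0$, the \emph{one-sided Lipschitz class} $\cO_\rho$ consists of the functions $\Phi$ with increments in $\cG$ such that
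\begin{equation}\label{osl}
\langle\Delta\Phi,e\rangle\le\rho|e|^2\qquad\text{for all }x,x',u .
\end{equation}

Continuity and \eqref{osl} give unique solutions for all $t\ge0$.

\textbf{Definition 2.} A \emph{robust observer} for \eqref{plant} is any map from the signals $(u,y)$ to a signal $\hat x$ such that $x(t)-\hat x(t)\to0$ for every $x(0)$, every $u$ and all $d,\nu\in L^2(0,\infty)$.

Such a map may depend on $\Phi$, and it need not be continuous or finite dimensional.

\textbf{Definition 3.} The triple $(A,\cG,C)$ is \emph{minimum phase} if there are no $s\in\mathbb C$ with $\operatorname{Re}s\ge0$ and nonzero $x\in\mathbb C^n$ such that $Cx=0$ and $(sI-A)x\in\cG+i\cG$.

If the columns of $G$ form a basis of $\cG$, this says that $\left[\begin{smallmatrix}sI-A&G\\ C&0\end{smallmatrix}\right]$ has full column rank for $\operatorname{Re}s\ge0$. It includes left invertibility and is the strong detectability of Hautus \cite{Hautus}. Finally, set
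\begin{equation}\label{rhostar}
\cD=\cG\cap\ker C,\qquad \rho_*=\min\{-\langle v,Av\rangle:\ v\in\cD,\ |v|=1\},
\end{equation}
with $\rho_*=+\infty$ if $\cD=\{0\}$. The case $\cD=\{0\}$ is the \emph{matching condition} $\operatorname{rank}CG=\operatorname{rank}G$. We let $\Pi_0$ be the orthogonal projection onto $\cD$ and put $\Pi_1=\Pi-\Pi_0$.

\section{Observer Structure}

We use the observer of \cite{Thau,AM},
\begin{equation}\label{obs}
\dot{\hat x}=A\hat x+\Phi(\hat x,u)+L(y-C\hat x).
\end{equation}
Its error $e=x-\hat x$ obeys
\begin{equation}\label{err}
\dot e=(A-LC)e+\Delta\Phi+d-L\nu .
\end{equation}
A gain $L$ is \emph{admissible} for a class of nonlinearities if there are $c,\lambda>0$ such that
\begin{equation}\label{iss}
|e(t)|^2\le c\exp(-2\lambda t)|e(0)|^2+c\int_0^t\exp(-2\lambda(t-\tau))\big(|d(\tau)|^2+|\nu(\tau)|^2\big)\,d\tau
\end{equation}
for every $\Phi$ in the class and all inputs, disturbances and initial states. An admissible gain makes \eqref{obs} a robust observer.

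\subsection{Motivating Problem}

Two extreme cases are classical. Minimum phase suffices for every Lipschitz constant \cite{DS,SS}. If the nonlinearity is treated as an arbitrary unknown input, one needs minimum phase together with the matching condition \cite{Hautus}. The one-sided Lipschitz condition lies between these cases, so the question is what happens without matching. The simplest instance is
\begin{equation}\label{chain}
\dot x_1=x_2,\ \dots,\ \dot x_{n-1}=x_n,\qquad \dot x_n=x_n-x_n^3+u,\qquad y=x_1,\qquad n\ge2 .
\end{equation}

\subsection{The Quadratic Obstacle}

The difficulty noticed in \cite{AM} cannot be removed by a better quadratic estimate. The next statement also covers circle criterion observers \cite{AK}, in which $\Phi$ is evaluated at $\hat x+E(y-C\hat x)$ for a constant matrix $E$.

\textbf{Proposition 1.} Let $v\in\cD$ be a unit vector and let $\Phi(x)=(\rho z-z^3)v$, where $z=v^Tx$. Assume that $E=0$ or $CAv=0$. If, for some $L$ and some positive definite $P$, the function $e^TPe$ is nonincreasing along all disturbance-free solutions, then $\rho\le-\langle v,Av\rangle$.

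\textbf{Proof:} Put $h^T=v^T(I-EC)$, so that $h^Tv=1$. Linearization in $e$ at an arbitrary $x$ gives
\[
e^TP\big[(A-LC)e+(\rho-k)v\,h^Te\big]\le0\qquad\text{for all $e$ and all }k=3z^2\ge0 .
\]
Letting $k\to\infty$ shows that $(e^TPv)(h^Te)\ge0$ for all $e$. Hence $Pv$ is a positive multiple of $h$. Taking $e=v$ and $k=0$ now gives $h^TAv+\rho\le0$, and $h^TAv=v^TAv$ by assumption. $\blacksquare$

Thus no observer \eqref{obs} for \eqref{chain} has a global quadratic Lyapunov function. For $n\ge3$, no circle criterion observer has one either.

\section{Main Results}

We first describe which slopes are allowed to be unbounded.

\textbf{Definition 4.} A \emph{stiffness cone} is a nonempty set $\cK$ of linear maps $M:\cG\to\cG$, closed under multiplication by nonnegative scalars, such that $\langle Mz,z\rangle\le0$ for all $z\in\cG$. For $z,w\in\cG$ put
\[
\sigma(z,w)=|z|\dist(w,\cK z).
\]
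The class $\cF_\rho(\cK)$ consists of the functions $\Phi$ with increments in $\cG$ such that $\sigma(\Pi e,\Delta\Phi)\le\rho|e|^2$ for all $x,x',u$.

In particular, $\cF_\rho(\cK)$ contains each sum of a stiff term with increments in $\cK\Pi e$ and a $\rho$-Lipschitz term with increments in $\cG$. The function $\sigma$ is upper semicontinuous and positively homogeneous of degree one in each argument. It satisfies
\begin{equation}\label{sig}
\langle z,w\rangle^+\le\sigma(z,w)\le|z||w|,\qquad \sigma(z,w+f)\le\sigma(z,w)+|z||f| .
\end{equation}
Hence $\cF_\rho(\cK)\subseteq\cO_\rho$. The largest stiffness cone $\cK_{\max}$ contains every sum of a skew-symmetric map and a nonpositive multiple of the identity. For $z\neq0$, the set $\cK_{\max}z$ is therefore the half-space $\langle z,w\rangle\le0$. In that case $\sigma(z,w)=\langle z,w\rangle^+$, so
\[
\cF_\rho(\cK_{\max})=\cO_\rho .
\]

Let $\Sigma$ be the closure of the set of finite products $\exp(M_k)\cdots\exp(M_1)$ with $M_i\in\cK$. It is a compact semigroup of contractions of $\cG$. It describes what the stiff term can do to the error in an arbitrarily short time.

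\textbf{Definition 5.} A \emph{hidden cycle} is a finite family of unit vectors $p_i\in\cD$ whose convex hull contains $0$ and which satisfies $p_j\in\Sigma p_i$ for all $i,j$.

Along a hidden cycle the error can switch rapidly and without loss between unmeasured directions, while its average is zero.

\textbf{Theorem 1.} For any $(A,\cG,C)$ and any stiffness cone $\cK$, the following are equivalent.
\begin{itemize}
\item[(a)] For every $\rho\ge0$ there is an admissible gain for $\cF_\rho(\cK)$.
\item[(b)] For every $\rho\ge0$ and every $\Phi\in\cF_\rho(\cK)$, the plant \eqref{plant} has a robust observer.
\item[(c)] $(A,\cG,C)$ is minimum phase and there is no hidden cycle.
\end{itemize}

We have already noted that (a) implies (b). The next two subsections prove that (c) implies (a) and that (b) implies (c).

\subsection{Proof of Sufficiency}

We start with the inequality that takes the place of a Lipschitz bound.

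\textbf{Lemma 1.} Suppose there is no hidden cycle. Then there is $\Gamma\ge1$ such that, for all $T,\theta>0$ and all absolutely continuous $z:[0,T]\to\cG$ and $q:[0,T]\to\cD$ with $\dot q=\theta(\Pi_0z-q)$,
\begin{equation}\label{vis}
\|z\|^2\le\Gamma\big(\|q\|^2+\|\Pi_1z\|^2\big)+\frac\Gamma\theta\Big(|z(0)|^2+2\int_0^T\sigma(z,\dot z)\Big).
\end{equation}

\textbf{Proof:} \emph{Step 1.} For $t_0\le t$ we claim that
\begin{equation}\label{shadow}
\dist\big(z(t),\Sigma z(t_0)\big)\le\int_{t_0}^t\dist(\dot z,\cK z).
\end{equation}
The left side, call it $\delta(t)$, is absolutely continuous and vanishes at $t_0$. For $M\in\cK$ and $h>0$, the contraction $\exp(hM)$ maps $\Sigma z(t_0)$ into itself. So, for almost every $t$ and every $M\in\cK$,
\[
\delta(t+h)\le\delta(t)+|z(t+h)-\exp(hM)z(t)|=\delta(t)+h|\dot z(t)-Mz(t)|+o(h).
\]
Hence $\dot\delta\le\dist(\dot z,\cK z)$, which proves \eqref{shadow}.

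\emph{Step 2.} Put $\ell=2\sigma(z,\dot z)-\langle z,\dot z\rangle$. By \eqref{sig}, $\ell\ge\sigma(z,\dot z)$ and $\ell\ge|\langle z,\dot z\rangle|$. We claim that, for $T=\theta=1$, there is $\Gamma_0$ with
\begin{equation}\label{unit}
\max_{[0,1]}|z|^2\le\Gamma_0\int_0^1\big(|q|^2+|\Pi_1z|^2+\ell\big).
\end{equation}
If not, there are pairs $(z_k,q_k)$ with $\max|z_k|=1$ for which the integral tends to zero. The total variation of $|z_k|^2$ then tends to zero, so $|z_k|\to1$ uniformly. By \eqref{shadow},
\begin{equation}\label{reach}
\sup_{t_0\le t}\dist\big(z_k(t),\Sigma z_k(t_0)\big)\to0 .
\end{equation}
Moreover, $z_k=\dot q_k+q_k+\Pi_1z_k$ tends to zero in distributions. Since the $z_k$ are uniformly bounded, their integrals over any fixed interval tend to zero.

Choose infinitely many disjoint intervals $I_1,I_2,\dots$ of positive length in $[0,1]$, ordered from left to right. Along a diagonal subsequence, the law of $z_k(t)$ for $t$ uniform in $I_j$ converges weakly to a probability measure $\mu_j$, for each $j$. This measure has mean zero and is supported on unit vectors of $\cD$. Every point of its support is a limit of points $z_k(t_k)$ with $t_k\in I_j$. By \eqref{reach} and compactness of $\Sigma$,
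\[
p'\in\Sigma p\qquad\text{whenever }p\in\operatorname{supp}\mu_j,\quad p'\in\operatorname{supp}\mu_{j'},\quad j<j' .
\]
By Carath\'eodory's theorem, $\operatorname{supp}\mu_j$ contains points $p_{j,0},\dots,p_{j,n}$ with $0$ in their convex hull. Take a subsequence of indices $j$ along which $p_{j,i}\to p_i$ for each $i$. The relation $p'\in\Sigma p$ is closed. Letting first $j'$ and then $j$ tend to infinity gives $p_{i'}\in\Sigma p_i$ for all $i,i'$. The $p_i$ form a hidden cycle, a contradiction.

\emph{Step 3.} Rescaling time in \eqref{unit} gives, on any interval $I\subseteq[0,T]$ of length $1/\theta$,
\[
\int_I|z|^2\le\Gamma_0\int_I\big(|q|^2+|\Pi_1z|^2\big)+\frac{\Gamma_0}\theta\int_I\ell .
\]
Let $J=|z(0)|^2+2\int_0^T\sigma(z,\dot z)$. Then $\int_0^T\ell\le J$ and $\max|z|^2\le J$. Sum over consecutive intervals of length $1/\theta$. The remaining shorter interval contributes at most $J/\theta$. This gives \eqref{vis} with $\Gamma=\Gamma_0+1$. $\blacksquare$

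We shall construct $A-LC$ on an increasing chain of subspaces, preserving the following property.

\textbf{Definition 6.} Let $\cT\supseteq\cG$ be a subspace. A linear map $F:\cT\to\cT$ is \emph{$\rho$-stable} if there is $c>0$ such that, for every $T>0$, each absolutely continuous $e:[0,T]\to\cT$ satisfying
\begin{equation}\label{incl}
\dot e=Fe+w+f,\qquad w\in\cG,\qquad\sigma(\Pi e,w)\le\rho|e|^2+r^2
\end{equation}
almost everywhere, with $f,r\in L^2(0,T)$, obeys
\[
\|e\|\le cR,\qquad\text{where }R=|e(0)|+\|f\|+\|r\| .
\]

Below, $O(R)$ denotes a quantity bounded by a constant times $R$, and $\cE$ denotes one bounded by a constant times $R\|\Pi e\|+R^2$. These constants may depend on the design parameters, but not on $T$ or on the solution.

\textbf{Lemma 2.} If $F$ is $\rho$-stable on $\R^n$, there are $c',\lambda>0$ such that every solution of \eqref{incl} with $r=0$ and $|f|\le\lambda|e|+|f_0|$ satisfies
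\[
|e(T)|^2\le c'\exp(-2\lambda T)|e(0)|^2+c'\int_0^T\exp(-2\lambda(T-\tau))|f_0(\tau)|^2\,d\tau .
\]

\textbf{Proof:} Take $\lambda=1/(4c)$, and put $\tilde e=\exp(\lambda t)e$ and $\tilde f_0=\exp(\lambda t)f_0$. By homogeneity, $\tilde e$ solves \eqref{incl} with $r=0$ and a forcing term bounded by $2\lambda|\tilde e|+|\tilde f_0|$. Thus $\|\tilde e\|\le2c(|e(0)|+\|\tilde f_0\|)$. Integrating the derivative of $|\tilde e|^2$ and using \eqref{sig} gives
\[
|\tilde e(T)|^2\le|e(0)|^2+2(|F|+\rho+2\lambda)\|\tilde e\|^2+2\|\tilde e\|\|\tilde f_0\| ,
\]
and the claim follows. $\blacksquare$

The chain comes from a variant of the invariant subspace algorithm of geometric control \cite{Wonham}. Let $\cV$ be the largest subspace of $\ker C$ with $A\cV\subseteq\cV+\cG$, and define
\begin{gather*}
\cU(\cT)=\{x\in\ker C:\ Ax\in\cT\},\qquad \cT_*=\cV+\cG+A\cD,\\
\cS_0=\R^n,\qquad \cS_{k+1}=\cT_*+\cU(\cS_k).
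\end{gather*}

\textbf{Lemma 3.} The subspaces $\cS_k$ decrease to $\cT_*$ in finitely many steps, and $\cU(\cT_*)=\cV+\cD$. If $(A,\cG,C)$ is minimum phase, each $e\in\cT_*$ has a unique representation
\begin{equation}\label{coord}
e=v+\zeta+\Pi^\perp A\eta,\qquad v\in\cV,\quad\zeta\in\cG,\quad\eta\in\cD .
\end{equation}
In that case $A=F_0+B_0$ on $\cV$, where $F_0:\cV\to\cV$ is Hurwitz and $B_0:\cV\to\cG$.

\textbf{Proof:} The map $\cU(\cdot)$ is monotone, so the sequence decreases to some $\cS$ with $\cS=\cT_*+\cU$, where $\cU=\cU(\cS)\supseteq\cV+\cD$. Thus $A\cU\subseteq\cU+\cG+A\cD$. It follows that $\mathcal W=\{x\in\cU:Ax\in\cU+\cG\}$ satisfies $\cU=\mathcal W+\cD$. Hence $A\mathcal W\subseteq\mathcal W+\cG$, and so $\mathcal W\subseteq\cV$. Therefore $\cU=\cV+\cD$ and $\cS=\cT_*$.

Assume minimum phase. Taking $s=0$ in Definition 3 shows that $A$ induces an injection of $\cV$ into $(\cV+\cG)/\cG$. Counting dimensions gives $\cV\cap\cG=\{0\}$, which defines $F_0$ and $B_0$. An eigenvector of $F_0$ whose eigenvalue has nonnegative real part would violate Definition 3. Finally, if $\eta\in\cD$ and $\Pi^\perp A\eta\in\cV+\cG$, then $A\eta\in\cV+\cG$. Maximality of $\cV$ gives $\eta\in\cV\cap\cG=\{0\}$. This proves uniqueness in \eqref{coord}, and existence follows from the definition of $\cT_*$. $\blacksquare$

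\textbf{Lemma 4.} Let $(A,\cG,C)$ be minimum phase and $\rho\ge0$. Suppose that there is no hidden cycle, or that $\rho<\rho_*$. Then some $\rho$-stable map on $\cT_*$ agrees with $A$ on $\cU(\cT_*)$.

\textbf{Proof:} For $a,\theta>0$, define $F$ in the coordinates \eqref{coord} by
\begin{equation}\label{core}
F(v,\zeta,\eta)=\big(F_0v,\ \ B_0v+\Pi A\Pi_0\zeta-a\Pi_1\zeta-a\theta\eta,\ \ \Pi_0\zeta-\theta\eta\big).
\end{equation}
If $\zeta\in\cD$ and $\eta=0$, this is the vector $Av+\Pi A\zeta+\Pi^\perp A\zeta$. So $F=A$ on $\cV+\cD$.

Consider a solution of \eqref{incl}. Since $F_0$ is Hurwitz, $\|v\|+\|\dot v\|=O(R)$. Let $z=\Pi e=\zeta+\Pi v$, and define $q$ by $\dot q=\theta(\Pi_0z-q)$, $q(0)=0$. Then $\|q\|\le\|\Pi_0z\|$. Comparing the equations for $\theta\eta$ and $q$ gives $\|\theta\eta-q\|=O(R)$. Consequently
\begin{gather}
\dot z=w+\Pi A\Pi_0z-a(\Pi_1z+q)+f_1,\qquad\|f_1\|=O(R),\label{zeq}\\
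\|e\|\le(1+|A|/\theta)\|z\|+O(R).\label{ez}
\end{gather}
It suffices to prove $\|z\|^2\le\cE$, because this implies $\|z\|=O(R)$.

Put $\rho_\theta=\rho(1+|A|/\theta)^2$. By \eqref{ez}, $\int_0^T\sigma(z,w)\le\rho_\theta\|z\|^2+\cE$. In the derivative of $\frac12|z|^2+\frac a{2\theta}|q|^2$, the terms $\pm a\langle z,q\rangle$ cancel. Integration gives
\begin{equation}\label{energy}
a\big(\|\Pi_1z\|^2+\|q\|^2\big)\le\rho_\theta\|z\|^2+\int_0^T\langle z,A\Pi_0z\rangle+\cE .
\end{equation}

Suppose first that there is no hidden cycle. Choose
\begin{equation}\label{param}
b=4\rho+|A|+1,\qquad a=4\Gamma b,\qquad\theta=8\Gamma(a+b).
\end{equation}
Then $\rho_\theta+|A|\le b$, so \eqref{energy} gives $\|\Pi_1z\|^2+\|q\|^2\le(b/a)\|z\|^2+\cE$. Since $q$ is orthogonal to $\Pi_1z$, we have $\|\Pi_1z+q\|\le\|z\|$. Thus \eqref{sig} and \eqref{zeq} give $\int_0^T\sigma(z,\dot z)\le(a+b)\|z\|^2+\cE$. By Lemma 1,
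\[
\|z\|^2\le\Gamma\Big(\frac ba+\frac{2(a+b)}\theta\Big)\|z\|^2+\cE=\frac12\|z\|^2+\cE .
\]

Suppose next that $\rho<\rho_*$. We may assume that $\rho_*$ is finite, since otherwise there is no hidden cycle. Choose $\theta$ with $\rho_\theta<\rho_*$. By \eqref{rhostar} and \eqref{energy},
\[
(\rho_*-\rho_\theta)\|\Pi_0z\|^2-|A|\,\|\Pi_0z\|\|\Pi_1z\|+(a-\rho_\theta)\|\Pi_1z\|^2\le\cE .
\]
The left side is a positive definite form in the two norms when $a>\rho_\theta+|A|^2/(4(\rho_*-\rho_\theta))$. $\blacksquare$

The remaining steps need no assumption on hidden cycles. They filter only signals whose derivatives do not contain $w$.

\textbf{Lemma 5.} If a $\rho$-stable map $F$ on $\cS_{k+1}$ agrees with $A$ on $\cU(\cS_{k+1})$, then some $\rho$-stable map $F'$ on $\cS_k$ agrees with $A$ on $\cU(\cS_k)$.

\textbf{Proof:} Let $\mathcal N$ be the orthogonal complement of $\cS_{k+1}$ in $\cS_k$. Recall that $\cU(\cS_k)\subseteq\cS_{k+1}$. For $x\in\cU(\cS_k)$, let $Nx$ be the component of $Ax$ in $\mathcal N$. The kernel of this map is $\cU(\cS_{k+1})$. The map $A-N-F:\cU(\cS_k)\to\cS_{k+1}$ vanishes on that kernel, so it equals $HN$ for some linear $H:\mathcal N\to\cS_{k+1}$. The kernel also contains $\cD=\cG\cap\cU(\cS_k)$. We can therefore extend $N$ to a linear map $\cS_{k+1}\to\mathcal N$ with $N\cG=\{0\}$.

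For $\zeta\in\cS_{k+1}$ and $\eta\in\mathcal N$, set
\begin{equation}\label{lift}
F'(\zeta+\eta)=F\zeta+H\chi+\chi,\qquad\chi=N\zeta-\vartheta\eta ,
\end{equation}
where $\vartheta\ge\max(1,2|NH|)$. Then $F'=A$ on $\cU(\cS_k)$. Along a solution $e=\zeta+\eta$ of \eqref{incl} for $F'$, with $f=f_\zeta+f_\eta$, we have
\[
\dot\zeta=F\zeta+w+H\chi+f_\zeta,\qquad
\dot\chi=(NH-\vartheta I)\chi+NF\zeta+Nf_\zeta-\vartheta f_\eta ,
\]
because $Nw=0$. The second equation gives $\|\chi\|\le(2|NF|/\vartheta)\|\zeta\|+O(R)$. Since $\eta=(N\zeta-\chi)/\vartheta$,
\[
\|\chi\|+\|\eta\|\le(c_1/\vartheta)\|\zeta\|+O(R),
\]
with $c_1$ independent of $\vartheta$. Also $\Pi e=\Pi\zeta$, so $\sigma(\Pi\zeta,w)\le\rho|\zeta|^2+(\rho|\eta|^2+r^2)$. The $\rho$-stability of $F$ yields
\[
\|\zeta\|\le c\big(|H|\,\|\chi\|+\sqrt\rho\,\|\eta\|\big)+O(R).
\]
If also $\vartheta\ge2cc_1(|H|+\sqrt\rho)$, the last two estimates give $\|\zeta\|+\|\eta\|=O(R)$. $\blacksquare$

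Under the hypotheses of Lemma 4, Lemmas 3--5 produce a $\rho$-stable map $F$ on $\R^n$ that agrees with $A$ on $\cU(\R^n)=\ker C$. Hence $F=A-LC$ for some $L$. Lemma 2, applied to \eqref{err} with $f_0=d-L\nu$, shows that $L$ is admissible for $\cF_\rho(\cK)$. In particular, (c) implies (a).

\subsection{Proof of Necessity}

\textbf{Lemma 6.} Let $(p_i)$ be a hidden cycle, and let $M_0:\cG\to\cG$ be linear with $M_0p_i=-\Pi Ap_i$ for all $i$. Then the plant with
\[
\Phi(x,u)=(M_0+u)\Pi x,\qquad u(t)\in\cK,
\]
has no robust observer.

\textbf{Proof:} After discarding some vectors, we have $\sum_i\mu_ip_i=0$ with $\mu_i>0$ and $\sum_i\mu_i=1$. Start with a step function that has period $2^{-j}$ on $[j,j+1)$, for $j=0,1,\dots$, and equals $p_i$ during a fraction $\mu_i$ of each period.

Replace each jump, say from $p$ to $p'$, by a transition of duration $2\varepsilon$. To do so, choose a product $S=\exp(M_k)\cdots\exp(M_1)$ with $M_1,\dots,M_k\in\cK$ and $|Sp-p'|\le\varepsilon$. Follow $\dot z=uz$ with $u=(k/\varepsilon)M_1,\dots,(k/\varepsilon)M_k$, each for a time $\varepsilon/k$. Then move along the segment from $Sp$ to $p'$ in time $\varepsilon$. At all other times put $u=0$. Choose the durations so small that the transitions are disjoint and their union $\Omega$ meets $[j,j+1]$ in measure at most $2^{-j}$. The resulting function $z$ satisfies
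\[
|z|\le1,\qquad\dot z=uz+\delta,\qquad\Big|\int_j^tz\Big|\le3\cdot2^{-j}\quad(j\le t\le j+1),
\]
where $|\delta|\le1$ and $\delta=0$ outside $\Omega$.

Define $\xi(t)\in\cG^\perp$ by $\dot\xi=-\xi+\Pi^\perp Az$, $\xi(0)=0$. Integration by parts gives
\[
|\xi(t)|\le\exp(j-t)|\xi(j)|+6|A|2^{-j}\qquad(j\le t\le j+1),
\]
so $\xi$ decays exponentially. The function $x=z+\xi$ solves \eqref{plant} with $y=0$ when
\[
d=\delta-(I+A)\xi-(\Pi A+M_0)z,\qquad\nu=-Cz-C\xi .
\]
The terms $\delta$, $(\Pi A+M_0)z$ and $Cz$ are bounded and vanish outside $\Omega$. Thus $d,\nu\in L^2(0,\infty)$. But $|x|\ge1$ outside $\Omega$, while the zero solution has the same $u$ and $y$. No estimate converges to both. $\blacksquare$

Assume (b). If there were a hidden cycle, Lemma 6 with $M_0=-\Pi A|_{\cG}$ would give a plant with $\Phi\in\cF_{|A|}(\cK)$ and no robust observer.

Suppose next that $s$ and $x$ violate Definition 3. If $\operatorname{Re}x$ and $\operatorname{Im}x$ are linearly dependent, rescale $x$ to be real and replace $s$ by $\operatorname{Re}s$. In either case there is a real linear map $Q:\R^n\to\cG$ with $Qx=(sI-A)x$. The linear function $\Phi=Q$ belongs to $\cF_{|Q|}(\cK)$. Its plant has the solution $\operatorname{Re}(\exp(st)x)$, which has zero output and does not tend to zero. This also contradicts (b), and the proof of Theorem 1 is complete. $\blacksquare$

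\textbf{Remark 1.} Continuity of $\Phi$ was used only for existence of solutions. Estimate \eqref{iss} holds for any absolutely continuous plant and observer trajectories whose increments satisfy the defining inequality almost everywhere. The negative result in Lemma 6 uses an unbounded input. This is unavoidable for that plant when it is minimum phase, since a bound on $u$ would make it Lipschitz.

\subsection{Special Cases}

We first take $\cK=\cK_{\max}$, so that only \eqref{osl} and $\cG$ are known.

\textbf{Theorem 2.} An admissible gain for $\cO_\rho$ exists for every $\rho\ge0$ if and only if $(A,\cG,C)$ is minimum phase and
\[
\operatorname{rank}G=1\qquad\text{or}\qquad\operatorname{rank}CG=\operatorname{rank}G .
\]
Moreover, let $(A,\cG,C)$ be minimum phase, $\operatorname{rank}G\ge2$ and $\rho\ge0$. If $\rho<\rho_*$, then $\cO_\rho$ has an admissible gain. If $\rho\ge\rho_*$, some plant with $\Phi\in\cO_\rho$ has no robust observer.

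\textbf{Proof:} If $\cD=\{0\}$ there is no hidden cycle. If $\dim\cG=1$, then $\Sigma$ consists of the scalars in $[0,1]$, and again there is none. If $\dim\cG\ge2$, then $\Sigma$ contains all plane rotations, so $\{v,-v\}$ is a hidden cycle for every unit $v\in\cD$. The first statement now follows from Theorem 1.

The case $\rho<\rho_*$ was proved in Section IV-A. For $\rho\ge\rho_*$, let $v$ attain the minimum in \eqref{rhostar}, and put
\[
g=\Pi Av,\qquad M_0=\rho_*I+vg^T-gv^T\quad\text{on }\cG .
\]
Then $M_0v=-\Pi Av$ and $\langle M_0z,z\rangle=\rho_*|z|^2$. Lemma 6, applied to $\{v,-v\}$, gives the required plant. $\blacksquare$

\textbf{Remark 2.} The last construction does not use minimum phase, and for $\cG=\R^n$ it also allows $\rho<0$. In this unstructured case, Finsler's lemma shows that
\[
(A-LC)^T+(A-LC)+2\rho I<0
\]
is solvable in $L$ exactly when $\rho<\rho_*$. So for $n\ge2$ the choice $P=I$, set aside in \cite{AM} as too restrictive, cannot be improved on the basis of \eqref{osl} alone.

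\textbf{Remark 3.} Consider $\dot x=Ax-g\varphi(h^Tx)$ with $h^Tg>0$, where $\varphi(z)+\beta z$ is nondecreasing for some $\beta\ge0$. There is a positive definite $P$ with $Pg=h$, and the nonlinearity satisfies \eqref{osl} in the coordinates $P^{1/2}x$. Theorem 2 therefore gives an observer whenever the path from $g$ to $y$ is minimum phase, whatever its relative degree and however large $\beta$ is.

More structure removes the rank restriction. Call a function $\varphi(z,u)$ \emph{$\kappa$-sectorial} if its increments in $z$ satisfy
\begin{equation}\label{sect}
|\Delta\varphi|\,|\Delta z|\le\kappa\langle\Delta\varphi,\Delta z\rangle
\end{equation}
for a constant $\kappa\ge1$. This is the $\delta$-monotonicity studied by Kovalev \cite{Kovalev}. Every nondecreasing scalar function is $1$-sectorial. The radial power $|z|^{\gamma-1}z$, $\gamma>0$, is sectorial with $\kappa=\max(\gamma,1/\gamma)$. Indeed, away from the origin its Jacobian is positive definite with condition number at most $\kappa$, and integration along a segment gives \eqref{sect}. Up to sign, all three example nonlinearities of \cite{AM} are thus globally sectorial. None of them is globally Lipschitz.

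\textbf{Theorem 3.} Fix $\kappa\ge1$ and matrices $H_1,\dots,H_k$ whose transposed rows lie in $\cG$. Let $(A,\cG,C)$ be minimum phase. For every $\rho\ge0$, one gain is admissible for all functions
\[
\Phi(x,u)=-\sum_{j=1}^kH_j^T\varphi_j(H_jx,u)+\Psi(x,u)
\]
in which the $\varphi_j$ are $\kappa$-sectorial and $\Psi$ is $\rho$-Lipschitz in $x$ with increments in $\cG$.

\textbf{Proof:} Let $\cK$ consist of the maps $-\sum_jH_j^TM_jH_j$, restricted to $\cG$, where $|M_j||\xi|^2\le\kappa\langle M_j\xi,\xi\rangle$ for all $\xi$. By \eqref{sect}, $\Delta\varphi_j=M_j\Delta z$ for such a matrix, namely a nonnegative multiple of a plane rotation through an angle at most $\arccos(1/\kappa)$. Hence $\Phi\in\cF_\rho(\cK)$. By Theorem 1 it remains to exclude hidden cycles.

Fix a unit vector $p\in\cG$. There is $\varepsilon>0$ such that $|H_jp|\le2|H_jz|$ for all $j$ whenever $|z-p|\le\varepsilon$. For such $z\in\cG$ and any $M\in\cK$,
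\[
|\langle p,Mz\rangle|\le2\sum_j|M_j||H_jz|^2\le-2\kappa\langle z,Mz\rangle .
\]
Let $\dot z=M(t)z$ and $z(0)=p$, with $M(t)\in\cK$ piecewise constant. Until $z$ leaves the $\varepsilon$-ball around $p$, we have $\frac d{dt}|z-p|^2\le-2\kappa\frac d{dt}|z|^2$. Since $|z|$ never increases,
\[
\min\big(\varepsilon^2,|Sp-p|^2\big)\le2\kappa\big(1-|Sp|^2\big)
\]
for every finite product $S$, and by continuity for every $S\in\Sigma$. So $p$ is the only unit vector in $\Sigma p$, and no hidden cycle exists. $\blacksquare$

The $H_j$ need not be orthogonal or independent. The last step, that a product which preserves the norm of a vector must fix it, is in the spirit of Amemiya and Ando \cite{AA}.

\subsection{Explicit High-Gain Formulation}

The constant in Lemma 1 comes from compactness. When $\cG$ is a line, a direct estimate is available. Let $n\ge2$ and consider
\begin{equation}\label{tri}
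\dot x_i=x_{i+1}+\varphi_i(x_1,\dots,x_i,u)+d_i\quad(i<n),\qquad
\dot x_n=\varphi_n(x,u)+d_n,\qquad y=x_1+\nu .
\end{equation}

\textbf{Theorem 4.} There is $\lambda_n>0$, depending only on $n$, with the following property. Let $\varphi_1,\dots,\varphi_{n-1}$ be globally $l$-Lipschitz in $x$, uniformly in $u$, and suppose that $e_n\,\Delta\varphi_n\le\rho|e|^2$ for all $x,x',u$. Put $m=n-1$ and $\omega=10m$. For any $\theta\ge\max(1,\rho,\sqrt n\,l/\lambda_n)$, the gain
\begin{equation}\label{gain}
L_i=\binom mi(\omega\theta)^i\quad(1\le i\le m),\qquad L_n=2\theta(\omega\theta)^m
\end{equation}
yields \eqref{iss}, with $\lambda=\lambda_n\theta$ and with $c$ depending only on $n$ and $\theta$.

\textbf{Proof:} Let $\cG$ be the last coordinate axis, $\cK=\cK_{\max}$, and $A$ the shift matrix in \eqref{tri}. We first show that $A-LC$ is $1$-stable when $\theta=1$.

Take a solution of \eqref{incl} with $\rho=1$ and put $z=e_n$. The first $m$ equations form a linear system with input $z$ and characteristic polynomial $(s+\omega)^m$. Let $\bar e_1,\dots,\bar e_m$ be its response with zero initial state and $f=0$. Then $\|e_i-\bar e_i\|=O(R)$.

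For $0\le j<m$, the transfer function from $z$ to $\bar e_{j+1}$ is $p_j(s)/(s+\omega)^m$, where $p_j$ is the polynomial part of $(s+\omega)^m/s^{m-j}$. The expansion $1/s=\sum_{i\ge0}\omega^i(s+\omega)^{-i-1}$ at infinity shows that $p_j$ is a nonnegative combination of $1,(s+\omega),\dots,(s+\omega)^j$. The peak gain is therefore attained at $s=0$, where it equals $\binom mj\omega^{j-m}\le10^{j-m}$. Hence
\[
X:=\sum_{i=1}^m\|\bar e_i\|^2\le\|z\|^2/99 .
\]

Extend $z$ by zero to negative times. The signal $q=\omega^m\bar e_1$ is the convolution of $z$ with a gamma probability density of mean $m/\omega=1/10$. The total variation of $z|z|$ on $(-\infty,T]$ is
\[
z(0)^2+2\int_0^T|z\dot z|\le2z(0)^2+4\int_0^T(z\dot z)^+=:W .
\]
Since $(a-b)^2\le2\big|a|a|-b|b|\big|$ for real $a,b$, it follows that $\|z-z(\cdot-\tau)\|^2\le2\tau W$ for every $\tau\ge0$. By Jensen's inequality,
\begin{equation}\label{poin}
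Y:=\|z-q\|^2\le\frac25z(0)^2+\frac45\int_0^T(z\dot z)^+ .
\end{equation}

The last equation reads $\dot z=w-2q+f_1$ with $\|f_1\|=O(R)$. Therefore
\[
z\dot z\le\sum_{i=1}^me_i^2+(z-q)^2-q^2+r^2+zf_1 .
\]
This shows that both $\int_0^T(z\dot z)^+$ and $\|q\|^2$ are at most $X+Y+\cE$. With \eqref{poin} we get $Y\le4X+\cE$ and $\|q\|^2\le5X+\cE$. Thus
\[
\|z\|^2\le2Y+2\|q\|^2\le18X+\cE\le\tfrac2{11}\|z\|^2+\cE ,
\]
which proves $1$-stability. Let $\lambda_n$ be the resulting constant of Lemma 2.

For general $\theta$, use the scaled errors $\epsilon_i=\theta^{n-i}e_i$ and the time $\theta t$, as in \cite{GHO}. The linear part becomes the one just studied. The term $w=\Delta\varphi_n/\theta$ satisfies $\epsilon_nw\le|e|^2\le|\epsilon|^2$. The other nonlinear terms are $\theta^{n-i-1}\Delta\varphi_i$, each bounded by $(l/\theta)|\epsilon|$. Together they have norm at most $\lambda_n|\epsilon|$. Lemma 2 applies with $f_0$ linear in $(d,\nu)$, and undoing the scaling gives \eqref{iss}. $\blacksquare$

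Inequality \eqref{poin} constrains the nonlinearity together with the integrator that it drives. Megretski \cite{Megretski} took that viewpoint, with different inequalities, for rate limiters.

\subsection{Design Procedure}

\begin{itemize}
\item \textbf{Step 1:} Identify $\cG$ and check Definition 3. Exclude hidden cycles, for example by Theorem 2 or 3, or verify $\rho<\rho_*$.
\item \textbf{Step 2:} Compute $\cV$ and the subspaces $\cS_k$.
\item \textbf{Step 3:} Form \eqref{core}, with $a$ and $\theta$ chosen as in Lemma 4.
\item \textbf{Step 4:} Extend $F$ to $\R^n$ by repeated use of \eqref{lift}, and set $L=(A-F)C^\dagger$, where $C^\dagger$ is the pseudoinverse.
\end{itemize}
For a general cone, Step 3 needs a bound on $\Gamma$, whose existence we have proved but which we have not computed. No such bound is needed when $\rho<\rho_*$, or for the systems \eqref{tri}.

\section{Illustrative Examples}

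\textbf{Example 1.} A motor drives a load through a flexible shaft. Friction acts on the load, but only the motor speed is measured. In normalized units,
\[
\dot x_1=x_2+u,\qquad\dot x_2=x_3-x_1,\qquad\dot x_3=-x_2-\varphi(x_3),\qquad y=x_1 .
\]
Assume only that $\varphi(z)+\frac34z$ is nondecreasing. This allows a falling friction characteristic and an arbitrarily steep rise near zero speed. The increment of the last right-hand side satisfies
\[
e_3(-e_2-\Delta\varphi)\le-e_2e_3+\tfrac34e_3^2\le e_2^2+e_3^2 ,
\]
so $\rho=1$. The term $-e_1$ in the second error equation can be absorbed into $L_2$. Theorem 4 with $l=0$ and $\theta=1$ then shows that
\[
L=\begin{bmatrix}40&399&800\end{bmatrix}^T
\]
gives a global exponential observer for every such $\varphi$, with the same constants in \eqref{iss}.

For comparison, take $\varphi(z)=z^3-\frac34z$ and $v=(0,0,1)^T$. Then $Cv=CAv=0$ and $\langle v,Av\rangle=0$. By Proposition 1, no quadratic Lyapunov function certifies this observer globally, or any other constant-gain or circle criterion observer for this plant.

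\textbf{Example 2.} Let the planar oscillator of \cite{AM} describe the velocity of an object whose position is measured:
\[
\dot\xi=\zeta,\qquad\dot\zeta=\begin{bmatrix}1&-1\\1&1\end{bmatrix}\zeta-|\zeta|^2\zeta+u,\qquad y=\xi .
\]
Here $\cG=\cD$ is the velocity plane, the triple is minimum phase, and $\rho_*=-1$. The cubic term is sectorial, so Theorem 3 gives a global exponential observer. That term also belongs to $\cO_0$, and by Theorem 2 another member of $\cO_0$ leaves the same linear part without any robust observer. The one-sided Lipschitz constant alone does not separate the two plants, whereas their stiffness cones do.

\section{Conclusions}

For nonlinearities acting along a known subspace, constant-gain observers can handle arbitrary one-sided Lipschitz constants, uniformly in the stiffness, exactly when the linear part is minimum phase and the stiffness cone has no hidden cycle. When this criterion fails, no other observer structure covers all the plants robustly. It holds for every minimum phase plant with a scalar channel or with finitely many sectorial terms, with no Lipschitz bound on those terms and no restriction on relative degree. The largest admissible constant for plants that are not minimum phase is not determined here, apart from the unstructured case in Remark 2.

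\end{document}
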